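# Local Anomaly Detection without Clean Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Local anomaly detectors are usually calibrated on data known to be nominal. We show that under the Markov and Mask assumptions of Saligrama and Zhao such data can be dispensed with, and we determine the cost up to a logarithmic factor. The nominal law is an unknown finite-alphabet Gibbs field on a bounded-degree graph with $T$ sites and potentials bounded by $T$. Every training sample may contain up to $k$ anomalies of bounded radius, at locations drawn from an unknown, well-spread prior. The goal is to come within $\varepsilon$ of the false alarm rate and power of the best rule based on a sum of local scores. For $k=1$ this rule is the Neyman–Pearson test. We prove that order $T/\varepsilon^{2k+2}$ samples are necessary. The same number, times $\log T$, is sufficient once $\varepsilon$ exceeds a separator term, which vanishes polynomially in $T$ on grids and planar graphs. With clean data, order $T/\varepsilon^2$ samples suffice. No mixing assumption is needed. Our procedure is not computationally efficient.

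## 1 Introduction

Consider a record of daily network traffic in which nearly every day contains a short outage or scan, and none has been labeled. Saligrama and Zhao [1] model such events as local anomalies in a Markov random field, and detect them by ranking a composite score against nominal training samples. Here there are no nominal samples to rank against. If the training days follow the same law as an anomalous test day, the test day's rank is uniform, and a level-$\alpha$ rank rule has power about $\alpha$.

We ask whether clean data are really needed, and find that they are not. The model of [1] allows the nominal field to be recovered from anomalous samples alone (Sec. 3), and the optimal detector can then be learned (Sec. 4). In Sec. 5 we show that the sample size must grow from $T/\varepsilon^2$ to $T/\varepsilon^{2k+2}$, where $k$ bounds the number of anomalies per sample. For the single-anomaly model of [1] this is $T/\varepsilon^4$.

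Existing guarantees for contaminated training data rest on other resources. Semi-supervised novelty detection [2] uses a clean sample along with an unlabeled one. Decontamination methods [3, 4] use several samples with different mixing proportions. Robust learning of product laws and graphical models [5, 6] allows a small fraction of arbitrary samples, and its error is at least of the order of that fraction. In our setting the fraction may be one. Corruption of a few coordinates per sample is known in robust statistics as cellwise contamination [7]. Patch filtering [8] is a practical response to it in images.

Independence has long been used to identify latent distributions. The nondegeneracy conditions for mixtures of product laws [9, 10] fail here, because two components of our mixture share all but a few marginals. Closest in spirit is the work of Gassiat, Le Corff and Lehéricy [11]. They separate a signal from unknown additive noise with independent components, and obtain logarithmic rates in fixed dimension. In our problem the nominal field plays the role of the noise. We know of no earlier sample complexity bounds for learning local anomaly detectors from fully contaminated data.

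Our lower bounds use moment matching, as in the theory of Gaussian mixtures [12, 13], where exponents of a similar form appear. The estimator is a Le Cam–Birgé tournament [14, 15], followed by empirical Neyman–Pearson selection as in [2]. The main new ingredient is the stability inequality of Theorem 1. Proofs are collected in the appendix.

## 2 Contaminated Local Anomaly Model

A sample $x=(x_v)_{v\in V}$ is indexed by a known graph with $T=|V|$ sites and maximum degree at most $\Delta$. Each $x_v$ takes one of $m\ge2$ values. Let $\omega_v(s)$ be the ball of radius $s$ around $v$. The nominal law belongs to the class $\mathcal F$ of Gibbs fields
$$f(x)\propto\exp\sum_{\text{cliques }\Gamma}\phi_\Gamma(x_\Gamma),\qquad |\phi_\Gamma|\le T .$$
For $J\subseteq V$, put $\Omega_J=\bigcup_{v\in J}\omega_v(s)$ and $\bar\Omega_J=\bigcup_{v\in J}\omega_v(s+1)$.

**Definition 1.** An *anomaly at $J$* is a law
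$$F_J(x)=f(x_{\Omega_J^c})\;q_J\big(x_{\Omega_J}\mid x_{\bar\Omega_J\setminus\Omega_J}\big),$$
where $q_J$ is an arbitrary probability kernel. Fix $k\ge1$ and $\lambda\ge k$. The set $\mathcal C(f)$ consists of all mixtures $F=\sum_{|J|\le k}P_JF_J$ whose prior satisfies $\sum_{J\ni v}P_J\le\lambda/T$ for every $v$.

The first factor of $F_J$ expresses the Mask assumption of [1], and the second expresses its Markov assumption. As in [1, Lemma 1], the ratio $F_J/f$ depends only on $x_{\bar\Omega_J}$. The set $\mathcal C(f)$ is convex.

We note the scope of the model.

**(a) Clean samples.** These correspond to $J=\emptyset$. Their proportion is unknown and may be zero.

**(b) Multiple anomalies.** The case $k=1$ is the model of [1], with a spread prior. For $k>1$, both the locations and the contents of the anomalies may be mutually dependent.

**(c) Dependence.** The nominal field may be inhomogeneous and strongly correlated.

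The graph enters our bounds through one further quantity.

**Definition 2.** Partition $V$ into a separator $S$ and blocks $B_1,B_2,\dots$, so that no ball $\omega_v(s+1)$ meets two blocks. The *separation ratio* $\sigma$ is the minimum of $\max\{|S|,\max_i|B_i|\}/T$ over such partitions.

### 2.1 Relevant Graphs

**Time series and video.** On a $d$-dimensional cubic grid, take cubes of side $\lceil T^{1/(d+1)}\rceil$ separated by slabs of thickness $2s+2$. This gives $\sigma=O(T^{-1/(d+1)})$.

**Planar sensor networks.** Removing $O(T^{2/3})$ sites from a planar graph leaves components of size at most $T^{2/3}$ [16]. Adding all sites within distance $2s+2$ of those removed gives $\sigma=O(T^{-1/3})$.

**Independent measurements.** If the graph has no edges, then $\sigma=1/T$.

## 3 Problem Formulation and Identifiability

We observe $n$ independent samples from some $F\in\mathcal C(f)$. The field $f$, the prior and the kernels are all unknown. A decision rule $\pi(x)\in[0,1]$ gives the probability of an alarm. We write $P\pi$ for its expectation under $P$.

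Our benchmark is the convex hull $\Pi$ of the rules
$$\mathbb I\Big\{\sum_v\ell_v(x_{\omega_v(s+1)})>\xi\Big\},$$
with arbitrary functions $\ell_v$ and threshold $\xi$. This class covers the sum, max and entropy rules of [1]. For $k=1$, the ratio $F/f$ is itself a sum of local terms, so $\Pi$ contains the Neyman–Pearson test.

Fix $\alpha\in(0,1/2]$ and let $\beta^*=\max\{F\pi:\pi\in\Pi,\ f\pi\le\alpha\}$. The loss of an arbitrary rule is its excess false alarm rate plus its shortfall in power:
$$L(\pi)=(f\pi-\alpha)_++(\beta^*-F\pi)_+ .$$
The minimax regret is
$$\mathcal R_n=\inf_{\hat\pi}\ \sup_{f\in\mathcal F,\ F\in\mathcal C(f)}\mathbb E\,L(\hat\pi).$$

Throughout, the positive constants $c,C,T_0$ depend only on $k,s,\Delta,m,\lambda,\alpha$. Total variation distance is written $\|P-Q\|$, and Hellinger distance is defined by $h^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$.

Each local marginal of $F$ is within $O(1/T)$ of the nominal one. This does not settle the problem, since the false alarm rate depends on all $T$ locations together and $\|F-f\|$ can be close to one. Nevertheless, $F$ nearly determines $f$.

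**Theorem 1.** *For all $f,f'\in\mathcal F$, $F\in\mathcal C(f)$ and $F'\in\mathcal C(f')$,*
$$\|f-f'\|\le C\big(h(F,F')^{1/(k+1)}+\sqrt\sigma\big).$$

The reason is that $k$ anomalies cannot touch $k+1$ separated regions. Take one statistic from each region and center it with a candidate nominal law. If the candidate is correct, the product of these statistics has mean zero. If it is wrong, the statistics can be chosen so that anomalies cannot cancel the resulting bias.

## 4 Detection based on a Recovered Nominal Field

We use the following result of Le Cam [14, Sec. 16.4]. Suppose that two convex sets of distributions are at Hellinger distance at least $\delta$. Then some test based on $n$ independent observations has error probability at most $e^{-n\delta^2}$ under every member of either set.

Let $D\le CT$ be the number of potential values $\phi_\Gamma(x_\Gamma)$. Let $\mathcal N\subset\mathcal F$ consist of the fields whose potential values are multiples of $1/(2Dn^2)$.

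**Algorithm.**

**(Input)** Unlabeled samples with empirical law $\hat F$, and the level $\alpha$.

**(Step 1)** Set $\delta^2=n^{-1}\log(n|\mathcal N|)$. For each pair $f',f''\in\mathcal N$ such that $\mathcal C(f')$ and $\mathcal C(f'')$ are at Hellinger distance at least $\delta$, run Le Cam's test between these two sets.

**(Step 2)** Let $\hat f$ be an element of $\mathcal N$ that loses no test. If there is none, choose $\hat f\in\mathcal N$ arbitrarily.

**(Step 3)** Return a rule $\hat\pi$ that maximizes $\hat F\pi$ over $\pi\in\Pi$, subject to $\hat f\pi\le\alpha$.

## 5 Theoretical Properties

We begin with the guarantee for this procedure.

**Theorem 2.** *For $n\ge T\ge2$, $f\in\mathcal F$ and $F\in\mathcal C(f)$,*
$$\mathbb E\|\hat f-f\|+\mathbb E\,L(\hat\pi)\le C\left[\Big(\frac{T\log n}{n}\Big)^{1/(2k+2)}+\sqrt\sigma\right].$$

Because $\hat f$ is accurate in total variation, it can also be used to calibrate any other score, including those of [1].

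The next result shows that no method improves on the first term by more than a logarithmic factor.

**Theorem 3.** *On every graph, for $n\ge T\ge T_0$,*
$$\mathcal R_n\ge c\,(T/n)^{1/(2k+2)} .$$
*This holds even if the nominal sites are independent and $J$ is known to be uniform among $k$-element sets.*

**Corollary 4.** *Let $n(\varepsilon)$ be the least $n$ with $\mathcal R_n\le\varepsilon$. For $T\ge T_0$ and $C\sqrt\sigma\le\varepsilon\le c$,*
$$c\,\frac{T}{\varepsilon^{2k+2}}\le n(\varepsilon)\le C\,\frac{T\log T}{\varepsilon^{2k+2}} .$$

This follows from the two theorems, since $\mathcal R_n$ is nonincreasing in $n$ and $\sigma\ge1/T$.

Some restriction on $\varepsilon$ is necessary. At accuracy below $T^{-1/2}$ a second obstruction appears.

**Theorem 5.** *On every graph, for $T\ge T_0$ and $n\ge1$,*
$$\mathcal R_n\ge c\min\{T^{-1/2},\,n^{-1/(4k+2)}\}.$$

For independent measurements, Theorems 2, 3 and 5 determine the regret throughout $T\le n\le T^{2k+1}$. Up to a logarithmic factor, it is
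$$(T/n)^{1/(2k+2)}+T^{-1/2}.$$
In particular, for $k\ge2$ the regret stalls, up to that factor, between $n=T^{k+2}$ and $n=T^{2k+1}$.

### 5.1 Contaminated vs. Clean Training Data

Suppose that $n$ clean samples are also available, and use their empirical law in Step 3. The proof of Theorem 2 then gives regret $C\sqrt{T/n}$. Going without clean data therefore multiplies the sample size by at least order $\varepsilon^{-2k}$. It is suggested in [1] that multiple anomalies are often easier to detect than single ones. In the training data they have the opposite effect. A bound on their *expected* number does not even make $f$ identifiable, as we note at the end of Sec. 9.

Several questions remain open. We do not know whether the logarithm is needed, or whether the rate can be attained in polynomial time. The upper and lower bounds need not match at accuracies below $\sqrt\sigma$. On expanders, where $\sigma$ does not vanish, the upper bound is uninformative.

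## 6 Appendix

We use the standard facts that $\|P-Q\|\le\sqrt2\,h(P,Q)$ and that $h^2$ is subadditive over products. Factoring $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$ and applying Cauchy–Schwarz gives, for any function $W$,
$$|PW-QW|\le2h(P,Q)\sqrt{PW^2+QW^2}.\tag{1}$$

## 7 Proof of Theorem 1

We first treat product laws, and then condition on the separator.

**Lemma 6.** *Let $f=\bigotimes_if_i$ and $f'=\bigotimes_if_i'$ be positive laws on a finite product space. Let $F$ be a mixture of laws $q\otimes\bigotimes_{i\notin I}f_i$, where $|I|\le k$ and $q$ is a law on the coordinates in $I$. Suppose each index belongs to $I$ with probability at most $\rho$. Let $F'$ be related to $f'$ in the same way, with bound $\rho'$. Then, with $C_k$ depending only on $k$,*
$$\|f-f'\|\le C_k\big(h(F,F')^{1/(k+1)}+\sqrt{\rho+\rho'}\big).$$

*Proof.* Write $h=h(F,F')$. Comparing marginals gives
$$\tau:=\max_i\|f_i-f_i'\|\le\sqrt2h+\rho+\rho'.$$
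We also have
$$\|f-f'\|^2\le2\sum_ih^2(f_i,f'_i)\le\sum_i\sum_{x_i}\frac{(f_i-f_i')^2}{f_i+f_i'}.$$
By symmetry, assume that the terms with $f_i>f_i'$ contribute at least half of the last sum. Define
$$\psi_i=\frac{(f_i-f_i')_+}{f_i+f_i'}\in[0,1],\qquad u_i=f_i\psi_i-f_i'\psi_i=f_i\psi_i^2+f_i'\psi_i^2 .$$
Then $\sum_iu_i\ge\|f-f'\|^2/2$ and $0\le u_i\le f_i\psi_i\le\tau$.

Put $u=\|f-f'\|^2/(4(k+1))\le1/8$. If $u\le2k\tau$, the claim follows from the bound on $\tau$, since $h^{1/2}\le h^{1/(k+1)}$. So assume $\tau<u/(2k)$.

The total $\sum_iu_i$ is at least $2(k+1)u$. We can therefore greedily form disjoint groups of indices $A_0,\dots,A_k$ whose sums $U_j=\sum_{i\in A_j}u_i$ lie in $[u,2u]$. Set
$$Y_j=\sum_{i\in A_j}\big(\psi_i(x_i)-f_i'\psi_i\big),\qquad W=\prod_{j=0}^kY_j .$$

Under either $F$ or $F'$, condition on $I$ and $x_I$. The $Y_j$ are then independent. Each is a constant $\mu_j$, with $|\mu_j|\le k+1$, plus a sum of independent centered variables bounded by one. This sum has variance $\nu_j\le U_j\le1/4$, and so its fourth moment is at most $\nu_j+3\nu_j^2\le2\nu_j$. The conditional fourth moment of $Y_j$ is thus at most
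$$8(\mu_j^4+2\nu_j)\le8(k+1)^2(\mu_j^2+\nu_j).$$
Multiplying over $j$ and averaging, with $K=(8(k+1)^2)^{k+1}$, we get
$$FW^4\le K\,FW^2,\qquad F'W^4\le K\,F'W^2.\tag{2}$$

Under $F'$, some group misses $I$, and that group has $\mu_j=0$. Hence $F'W=0$.

Under $F$, the nonnegativity of $\psi_i$ gives, for every $j$,
$$\mu_j=U_j+\sum_{i\in A_j\cap I}\big(\psi_i(x_i)-f_i\psi_i\big)\ge U_j-k\tau\ge U_j/2 .$$
In particular, $\mu_j^2+\nu_j\le(k+3)\mu_j$. Writing $\mu=FW$, we obtain
$$\mu\ge(u/2)^{k+1},\qquad FW^2\le(k+3)^{k+1}\mu.\tag{3}$$

It remains to control the second moment under $F'$. Let $M=FW^2+F'W^2$. Applying (1) to $W^2$ and using (2),
$$F'W^2-FW^2\le2h\sqrt{KM}\le M/2+2Kh^2 .$$
Therefore $M\le4FW^2+4Kh^2\le C_k(\mu+h^2)$, by (3).

Now apply (1) to $W$. This gives $\mu^2\le4h^2M\le4C_kh^2(\mu+h^2)$, so $\mu\le C_k'h^2$. By (3), $\|f-f'\|^{2k+2}\le C_k''h^2$. ∎

To prove the theorem, take a partition attaining $\sigma$ and write $h=h(F,F')$. Let $I(J)$ be the set of blocks that meet $\bar\Omega_J$, so that $|I(J)|\le k$. Put $\kappa=\lambda\sigma\max_v|\omega_v(s+1)|$. Under either prior, a union bound gives
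$$\Pr(\Omega_J\cap S\ne\emptyset)\le\kappa,\qquad\Pr(i\in I(J))\le\kappa\quad\text{for all }i.$$

A subscript $S$ will denote the marginal on $S$. By the Mask property, $(F_J)_S=f_S$ whenever $\Omega_J$ misses $S$. Hence $\|f_S-F_S\|\le\kappa$, and likewise for $f'$ and $F'$. It follows that $\|f_S-f'_S\|\le2\kappa+\sqrt2h$.

A superscript $z$ will denote conditioning on $x_S=z$. No clique meets two blocks, so $f^z$ is a product over blocks. The ratio $F_J/f$ depends only on $z$ and the blocks in $I(J)$. Thus $F^z$ is a mixture of the kind in Lemma 6, with $\rho(z)=\max_i\Pr(i\in I(J)\mid z)$. Splitting according to whether $\Omega_J$ meets $S$,
$$F_S(z)\rho(z)\le\sum_{J:\,\Omega_J\cap S\ne\emptyset}P_J\,(F_J)_S(z)+\kappa f_S(z).$$
Summing gives $\sum_zF_S(z)\rho(z)\le2\kappa$. The same holds for $F'$ and the corresponding $\rho'(z)$.

Let $w=\min\{f_S,F_S,F_S'\}$. Then $\sum_z(f_S-w)(z)\le\kappa+\sqrt2h$, and so
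$$\|f-f'\|\le\|f_S-f'_S\|+\sum_zf_S(z)\|f^z-f'^z\|\le3\kappa+2\sqrt2h+\sum_zw(z)\|f^z-f'^z\|.$$
Moreover, $\sum_zw(z)(\rho(z)+\rho'(z))\le4\kappa$. Since $w\le\sqrt{F_SF'_S}$, we also have
$$\sum_zw(z)\,h^2(F^z,F'^z)\le\sum_z\sqrt{F_S(z)F'_S(z)}-\sum_x\sqrt{F(x)F'(x)}\le h^2 .$$
Apply Lemma 6 for each $z$ with $w(z)>0$. As $w$ has total mass at most one, Jensen's inequality yields
$$\sum_zw(z)\|f^z-f'^z\|\le C_k\big(h^{1/(k+1)}+2\sqrt\kappa\big).$$
Since $h\le1$ and $\sigma\le1$, the theorem follows. ∎

## 8 Proof of Theorem 2

We have $\log|\mathcal N|\le D\log(4TDn^2+1)\le CT\log n$.

Round the potentials of $f$ toward zero to obtain $f^*\in\mathcal N$. The ratio $f^*/f$ lies in $[e^{-1/n^2},e^{1/n^2}]$, so $\|f-f^*\|\le n^{-2}$. Applying the prior and kernels of $F$ to $f^*$ gives $F^*\in\mathcal C(f^*)$ with $\|F-F^*\|\le n^{-2}$.

If the samples came from $F^*$, then $f^*$ would lose some test with probability at most $|\mathcal N|e^{-n\delta^2}=1/n$. Under $F$, this probability is at most $2/n$.

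Suppose $f^*$ loses no test. Then $\hat f$ also loses none, so the two were not tested against each other. Hence $\mathcal C(\hat f)$ and $\mathcal C(f^*)$ are at distance less than $\delta$. By Theorem 1,
$$\mathbb E\|\hat f-f\|\le C\big(\delta^{1/(k+1)}+\sqrt\sigma\big)+3/n .$$
This is the required bound for $\hat f$.

Next, put $e_0=\sup_{\pi\in\Pi}|\hat f\pi-f\pi|$ and $e_1=\sup_{\pi\in\Pi}|\hat F\pi-F\pi|$. Clearly $e_0\le\|\hat f-f\|$. The rules generating $\Pi$ are halfspaces in the at most $CT$ features $\mathbb I\{x_{\omega_v(s+1)}=a\}$, so their VC dimension is at most $CT$. For a class of VC dimension $d'$, the expected uniform deviation is at most a universal constant times $\sqrt{d'/n}$ [17, Chs. 3–4]. Taking the convex hull does not change the supremum, so $\mathbb Ee_1\le C\sqrt{T/n}$.

The constraint in Step 3 gives $f\hat\pi\le\alpha+e_0$. If $\pi^*$ attains $\beta^*$, then $\frac{\alpha}{\alpha+e_0}\pi^*$ is feasible in Step 3. Hence $F\hat\pi\ge\beta^*-e_0/\alpha-2e_1$, and
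$$L(\hat\pi)\le(1+1/\alpha)e_0+2e_1 .$$
Since $\sqrt{T/n}\le(T/n)^{1/(2k+2)}$, the theorem follows. ∎

## 9 Proof of Theorem 3

We begin with two lemmas, which are also used for Theorem 5. The first constructs admissible contaminations.

**Lemma 7.** *Let $f$ be a positive product law. For each $v$, let $y_v$ be a function of $x_v$ with $fy_v=0$, and write $y_R=\prod_{v\in R}y_v$. Let $w_0=1$, and set*
$$F(x)=f(x)\sum_{|R|\le k}w_{|R|}\,y_R(x).$$
*Then $F\in\mathcal C(f)$, with $J$ uniform among $k$-element sets, under either of the following conditions:*

*(i) all $w_j=1$, and all $y_v\ge-1/(2kT)$;*

*(ii) for some $K\ge1$, all $|w_j|\le K$ and all $|y_v|\le1/(2KT)$.*

*Proof.* Let $r_j=\binom Tj/\binom kj$. Then $\Pr(R\subseteq J)=1/r_{|R|}$ and $r_{j+1}\le Tr_j$. The law $F$ is the average over $J$ of $f(x)H_J(x)$, where
$$H_J=\sum_{R\subseteq J}r_{|R|}w_{|R|}y_R .$$
The function $H_J$ depends only on $x_J$ and has mean one under $f$. So it defines an anomaly at $J$ provided that it is nonnegative.

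In case (i), fix $x$ and let $J^-=\{v\in J:y_v<0\}$. For each $R^+\subseteq J\setminus J^-$, the terms with $R\setminus J^-=R^+$ sum to at least
$$r_{|R^+|}\,y_{R^+}\Big(1-\sum_{i\ge1}\binom ki(2k)^{-i}\Big)\ge r_{|R^+|}\,y_{R^+}(2-e^{1/2})\ge0 .$$
In case (ii),
$$H_J\ge1-K\sum_{j\ge1}\binom Tj(2KT)^{-j}\ge1-K(e^{1/(2K)}-1)\ge0 .\qquad∎$$

For $b\ge1$, let $g$ be the product law that gives a distinguished symbol probability $1/(1+b^2)$ at each site, with the other symbols equally likely. Let $\chi_v=b$ when $x_v$ is the distinguished symbol, and $\chi_v=-1/b$ otherwise. The products $\chi_R=\prod_{v\in R}\chi_v$ are orthonormal in $L^2(g)$. We write $\|\cdot\|_2$ for the norm of this space.

**Lemma 8.** *Let $Z$ be a linear combination of the $\chi_v$ with $gZ^2=1$ and $gZ^4\le5$. Suppose that $\|(F-f)/g-\gamma Z\|_2\le K\gamma^2$, where $\gamma>0$. Then every rule $\pi$ satisfies*
$$L(\pi)\ge\gamma\big(\alpha/5-g[\pi Z]\big)-2K\gamma^2 .$$

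*Proof.* By Hölder's inequality, $g|Z|\ge5^{-1/2}$. So $\pi_0=\mathbb I\{Z>0\}$ satisfies $g[\pi_0Z]=g|Z|/2\ge1/5$. The rule $\alpha\pi_0+\alpha(1-f\pi_0)$ lies in $\Pi$ and has level $\alpha$. Therefore $\beta^*-\alpha\ge\alpha\gamma/5-K\gamma^2$. Finally,
$$L(\pi)\ge\beta^*-\alpha-(F\pi-f\pi),\qquad F\pi-f\pi\le\gamma g[\pi Z]+K\gamma^2 .\qquad∎$$

**Construction.** Set $\eta=\alpha/20$, $\theta=\eta^2/4$ and $t=\lfloor\theta T\rfloor$. For a small constant $c_0$, let
$$\gamma=c_0(T/n)^{1/(2k+2)},\qquad a=\gamma/\sqrt t,\qquad b=\max\{1,2kTa\}.$$
For $c_0$ small and $T$ large, we have $\gamma\le\alpha/200$, $ab\le1/2$ and $b^2\le t$.

For each $t$-element set $A\subset V$, define
$$\frac{f^A}{g}=\prod_{v\in A}(1-a\chi_v),\qquad\frac{F^A}{g}=\sum_{R\subseteq A,\ |R|\le k}a^{|R|}\chi_R\prod_{v\in A\setminus R}(1-a\chi_v).$$
Every single-site probability of $f^A$ is at least $c/T$, so $f^A\in\mathcal F$ for large $T$. Apply Lemma 7(i) with $y_v=a\chi_v/(1-a\chi_v)$ on $A$ and $y_v=0$ elsewhere. Since $y_v\ge-a/b\ge-1/(2kT)$, we get $F^A\in\mathcal C(f^A)$.

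**The observed laws are close.** For $R\subseteq A$ with $|R|=j$, the coefficient of $\chi_R$ in $F^A/g$ is
$$a^j\sum_{i\le k}\binom ji(-1)^{j-i}.$$
This vanishes for $1\le j\le k$, and is always at most $(2a)^j$ in absolute value. Hence
$$\mathrm{KL}(F^A\,\|\,g)\le\|F^A/g-1\|_2^2\le\sum_{j>k}\frac{(4\gamma^2)^j}{j!}\le(4\gamma^2)^{k+1}.\tag{4}$$

**A rule can be good for only a few sets.** Let $Z_A=t^{-1/2}\sum_{v\in A}\chi_v$. Since $g\chi_v^4\le b^2+1\le2t$, we have $gZ_A^4\le5$. Also,
$$\|f^A/g-1+\gamma Z_A\|_2^2\le\sum_{j\ge2}\gamma^{2j}/j!\le\gamma^4 .$$
Together with (4), this shows that Lemma 8 applies with $K=5$. Consequently, a rule with loss at most $\alpha\gamma/10$ in model $A$ must satisfy $g[\pi Z_A]\ge\eta$.

By Hoeffding's inequality, two independent uniform $t$-element sets share more than $2\theta t$ sites with probability at most $e^{-2\theta^2t}$. So there is a family of $N=\lfloor e^{\theta^2t/2}\rfloor$ sets with pairwise intersections of size at most $2\theta t$. For distinct members, $g[Z_AZ_{A'}]\le2\theta$. If one rule satisfies $g[\pi Z_A]\ge\eta$ for $l$ members, then
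$$\eta^2l^2\le\Big\|\sum Z_A\Big\|_2^2\le l+2\theta l^2 ,$$
and so $l\le2/\eta^2$.

**Conclusion.** Draw $A$ uniformly from the family. By (4), its mutual information with the data is at most $n(4\gamma^2)^{k+1}=(4c_0^2)^{k+1}T$. The learned rule determines a list of at most $2/\eta^2$ sets, which contains $A$ whenever the loss is at most $\alpha\gamma/10$. By Fano's inequality for lists, this event has probability at most
$$\frac{(4c_0^2)^{k+1}T+\log2}{\log(N\eta^2/2)}\le\frac12$$
for $c_0$ small and $T$ large. Hence $\mathcal R_n\ge\alpha\gamma/20$. ∎

**Remark.** Take $n=T$ in the construction, so that $\|f^A-g\|\ge c$. Start from $f^A$, and independently reset each site of $A$ to the distinguished symbol with probability $a/(a+b)$. The resulting law is exactly $g$, and the expected number of resets is less than one. Thus a bound on the expected number of anomalies cannot distinguish contaminated samples of $f^A$ from clean samples of $g$.

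## 10 Proof of Theorem 5

Take $b=1$, so that $\chi_v=\pm1$. For a small constant $c_0$, let
$$\gamma=c_0\min\{T^{-1/2},n^{-1/(4k+2)}\},\qquad a=\gamma/\sqrt T,\qquad Z=T^{-1/2}\sum_v\chi_v .$$
Then $Ta\le c_0$ and $gZ^4\le3$. Define the polynomial $Q$ and its coefficients $w_i$ by
$$Q(j)=\prod_{i=k+1}^{2k}\Big(1-\frac ji\Big)=\sum_{i=0}^kw_i\binom ji .$$
We have $w_0=1$, $Q(1)=1/2$, and $Q(j)=0$ for $k<j\le2k$.

Consider the two models
$$f=g,\qquad \frac Fg=\sum_{|R|\le k}Q(|R|)\,a^{|R|}\chi_R,$$
$$\frac{f'}g=\prod_v(1+a\chi_v),\qquad\frac{F'}{f'}=\sum_{|R|\le k}w_{|R|}\prod_{v\in R}\frac{a\chi_v}{1+a\chi_v}.$$
For $c_0$ small, Lemma 7(ii) gives $F\in\mathcal C(f)$ and $F'\in\mathcal C(f')$. Also $F/g\ge2-e^{Ta}\ge1/2$.

For $|R|=j$, the coefficient of $\chi_R$ in $F'/g$ is $a^j\sum_iw_i\binom ji=Q(j)a^j$. So $F/g$ and $F'/g$ have the same coefficients through degree $2k$, and
$$\mathrm{KL}(F'\,\|\,F)\le2\|(F'-F)/g\|_2^2\le2\sum_{j>2k}Q(j)^2\frac{\gamma^{2j}}{j!}\le C\gamma^{4k+2}.$$
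By Pinsker's inequality, for $c_0$ small, the laws of the $n$ training samples are within total variation $1/2$.

The anomalies in the two models point in opposite directions:
$$\Big\|\frac{F-f}{g}-\frac\gamma2Z\Big\|_2\le C\gamma^2,\qquad\Big\|\frac{F'-f'}{g}+\frac\gamma2Z\Big\|_2\le C\gamma^2 .$$
Apply Lemma 8 to both, with $\gamma/2$ in place of $\gamma$ and with directions $Z$ and $-Z$. For any rule, the two losses sum to at least $\alpha\gamma/5-C\gamma^2\ge\alpha\gamma/10$. Integrating against the minimum of the two training laws, the two expected losses sum to at least $\alpha\gamma/20$. Hence $\mathcal R_n\ge\alpha\gamma/40$. ∎
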